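# No Better Than a Coin Flip? Hardness of Learning to Defer with Any Inverse-Polynomial Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-to-defer system consists of a classifier and a rejector that decides when a human should answer instead. Mozannar et al. (2023) showed that, unless NP = RP, no efficient algorithm finds a linear classifier and rejector with error $1/2-\epsilon$ for constant $\epsilon$, even when a pair with zero error exists. This leaves room for algorithms with an inverse-polynomial advantage, and for algorithms that use many more than two halfspaces. We rule out both. For **every** constant $C$, it is NP-hard to reach error $1/2-d^{-C}$ on realizable data in dimension $d$, even if the classifier and rejector may be arbitrary functions of $d^C$ halfspaces. The reduction is deterministic. Unless NP has quasi-polynomial-time algorithms, $d^C$ can be replaced by $2^{(\log d)^{1.58}}$. The same results hold for learning an intersection of two halfspaces.

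## 1 Introduction

A classifier that works alongside a human expert need not be accurate everywhere. It is enough to be accurate where the expert is not, provided that a *rejector* sends each case to the right party. Mozannar, Lang, Wei, Sattigeri, Das and Sontag (2023) studied the computational cost of finding such a division of labor when the classifier and rejector are halfspaces, a problem they call LWD-H. Their main hardness theorem says that a constant advantage over random guessing is out of reach, even if a perfect pair exists.

**What Prior Hardness Leaves Open.** In the usual definition of weak learning, the advantage may be inverse-polynomial, and this is enough for boosting (Schapire, 1990). The theorem of Mozannar et al. does not exclude an algorithm that always finds a pair with error $1/2-d^{-10}$. Nor does it exclude an algorithm that fits the data perfectly with a vote of $d^{30}$ halfspaces.

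To exclude all such algorithms, a reduction needs a soundness error below every inverse polynomial in the dimension that it produces. Standard repetition does not provide this, because it raises the dimension and the inverse error to comparable powers. We give a construction with $t$ levels in which the dimension is $N^{O(t2^t)}$ and the soundness error is $O(N^{-3^t})$. The ratio of the two exponents is unbounded.

Section 3 sets up the problem, Section 4 states the results, and Section 5 describes the reduction. Our contributions are:

- **Every inverse-polynomial advantage.** For every $C$, error $1/2-d^{-C}$ is NP-hard to reach in the realizable setting.
- **Every polynomial model size.** This remains true for arbitrary functions of $d^C$ halfspaces. Both bounds become superpolynomial under quasi-polynomial reductions.
- **Optimal exponents in the sample size.** For every $\eta>0$, it is hard to find a pair that is correct on more than $n/2+n^{\eta}$ of $n$ realizable examples. A constant prediction is already correct on $n/2$.

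## 2 Related Work

Much of the literature on deferral designs surrogate losses (Mozannar and Sontag, 2020; Mozannar et al., 2023; Mao et al., 2024). Their consistency guarantees concern global minimizers, and do not bound the time needed to find one.

Mozannar et al. (2023) observed that if the human always answers 0, a linear deferral system computes an intersection of two halfspaces. We use the same observation. Fitting such an intersection is NP-hard (Blum and Rivest, 1992), even with an intersection of any constant number of halfspaces (Alekhnovich et al., 2008). The results closest to ours are those of Khot and Saket (2011) and Ghoshal and Saket (2019). The latter also holds for Boolean features, which ours does not.

| Result | Halfspaces allowed | Advantage excluded | Assumption |
|---|---|---|---|
| Mozannar et al. | 2 | any constant | NP ≠ RP |
| Khot and Saket | any constant | any constant | NP ≠ RP |
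| Ghoshal and Saket | any constant | any constant | P ≠ NP |
| **Theorem 1** | $d^C$, every $C$ | $d^{-C}$, every $C$ | P ≠ NP |
| **Corollary 2** | $2^{(\log d)^{1.58}}$ | $2^{-(\log d)^{1.58}}$ | NP ⊄ quasi-polynomial time |

Known superpolynomial lower bounds against unrestricted hypotheses need a target with a growing number of halfspaces (Daniely and Vardi, 2021; Tiegel, 2024). For two halfspaces, Alman et al. (2026) gave an improper learner with running time $2^{\tilde O(\sqrt d)}$, and Lu (2026) improved this to $2^{O(\sqrt d)}$.

Our proof borrows several ideas. Nearby examples with opposite labels are used by Khot and Saket, and a pairing of positive and negative examples by Ghoshal and Saket. Decoding a solution of linear constraints into lists of labels follows Arora et al. (1997) and Dinur et al. (2003). Testing many equations through one linear combination appears in Feige and Reichman (2006). The composed four-bit function in Section 5 is due to Ambainis (2006). O'Donnell et al. (2014) exploited the gap between its degree and the number of inputs needed to make it constant. Our contribution is a reduction that turns this gap into soundness against arbitrary real linear functionals.

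## 3 Learning with Deferral: Problem Setup

A sample is a list $\{(x_i,y_i,h_i)\}_{i=1}^n$, with repetitions allowed. Here $x_i\in\mathbb R^d$ is a feature vector, $y_i\in\{0,1\}$ is the label, and $h_i\in\{0,1\}$ is the human's prediction. A classifier $m$ and a rejector $r$, both maps $\mathbb R^d\to\{0,1\}$, have training error

$$
\hat L(m,r)=\frac1n\sum_{i=1}^n\Big(\mathbb I_{r(x_i)=0}\,\mathbb I_{m(x_i)\ne y_i}+\mathbb I_{r(x_i)=1}\,\mathbb I_{h_i\ne y_i}\Big).
$$

The error under a distribution is defined in the same way. A *halfspace* is the indicator of $\langle w,x\rangle+\theta>0$ or of $\langle w,x\rangle+\theta\ge0$, with arbitrary real coefficients. Logarithms are to base 2.

**Definition 1.** A pair $(m,r)$ is an *$\ell$-halfspace system* if $m$ and $r$ are Boolean functions of a common list of at most $\ell$ halfspaces.

This covers votes of $\ell$ halfspaces, decision trees with $\ell$ linear splits, and layered threshold networks of any depth with $\ell$ first-layer units. A system that takes the largest of three linear scores $g_0,g_1,g_\bot$, as surrogate methods do, is a 3-halfspace system. An algorithm outputs a system as a list of rational halfspaces together with Boolean circuits for $m$ and $r$.

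## 4 Computational Complexity of Weak Learning with Deferral

We keep the realizability assumption of Mozannar et al. (2023).

**Assumption 1 (Realizable Linear Setting).** There are $M,R\in\mathbb R^d$ such that $m^*(x)=\mathbb I_{M^\top x>0}$ and $r^*(x)=\mathbb I_{R^\top x>0}$ have zero error.

**Hardness.** Our main result is the following.

**Theorem 1.** *For every constant $C>0$, it is NP-hard under deterministic reductions to distinguish the following two cases for a sample with features in $\mathbb Z^d$:*

- *the sample satisfies Assumption 1;*
- *every $d^C$-halfspace system has training error greater than $\frac12-d^{-C}$.*

*This holds even if the human always predicts 0 and each coordinate has at most $d^3$ bits.*

Theorem 1 of Mozannar et al. follows by restricting to two halfspaces and constant advantage. Since the human predicts 0, our theorem also says that an intersection of two halfspaces is NP-hard to fit with advantage $d^{-C}$ by any function of $d^C$ halfspaces.

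Call an algorithm an *efficient weak learner* if there is a constant $a$ with the following property. Given examples from any realizable distribution on $d$-dimensional vectors of $b$-bit integers, it runs in time $(db)^a$ and, with probability at least $2/3$, achieves error at most $1/2-(db)^{-a}$.

**Corollary 1.** *Unless NP = RP, no efficient weak learner for LWD-H outputs halfspace systems, however many halfspaces it uses.*

**Extensions.** The same reduction gives superpolynomial bounds, and bounds in terms of the sample size.

**Corollary 2.** *For every constant $0<\kappa<\log 3\approx1.585$, Theorem 1 holds under deterministic quasi-polynomial-time reductions with $2^{(\log d)^\kappa}$ and $2^{-(\log d)^\kappa}$ in place of $d^C$ and $d^{-C}$.*

**Corollary 3.** *Fix $\eta>0$. Unless NP = RP, no randomized polynomial-time algorithm, given any realizable sample of size $n$, outputs with probability $2/3$ an $\ell$-halfspace system that is correct on more than $n/2+\ell n^\eta$ examples. The algorithm may choose $\ell$.*

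In particular, for every $\eta>0$, a constant advantage is hard to obtain with $n^{1-\eta}$ halfspaces. In contrast, $n$ parallel halfspaces suffice to memorize the sample.

**The Reduction.** All four statements follow from one construction. A sample is *paired* if it consists of pairs of examples $(x^+,1,0)$ and $(x^-,0,0)$. A halfspace *splits* a pair if it takes different values at $x^+$ and $x^-$.

**Theorem 2.** *There is an absolute constant $c$ such that the following holds for every constant $K_0>0$ and every sufficiently large 3CNF formula $\varphi$. One can compute in polynomial time an integer $N$ with $|\varphi|\le N\le|\varphi|^{O(1)}$. For any integer $t\ge1$ with $2^t\le(\log N)^{K_0}$, one can then construct, deterministically and in time $N^{O(24^t)}$, a paired sample in dimension*

$$d=2N^{c(t+2)2^t}$$

*with integer coordinates of at most $d^3$ bits, such that:*

1. *If $\varphi$ is satisfiable, the sample satisfies Assumption 1.*
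2. *If $\varphi$ is unsatisfiable, every halfspace splits at most a $3N^{-3^t}$ fraction of the pairs.*

*Proof sketch.* We construct a list of base points. If $\varphi$ is satisfiable, they all lie on the boundary of an intersection of two halfspaces. If it is not, every hyperplane transverse to a fixed direction $e$ contains only a tiny fraction of them. We replace each base point by two very close examples, displaced along $e$ and $-e$. The base points of the pairs split by any one halfspace must then lie on a single transverse hyperplane.

Section 5 gives the construction, and Appendix A contains the full proofs.

## 5 Construction of the Hard Instances

Set

$$D=2^t,\qquad \Delta=(t+2)D,\qquad k=\lceil 3^t\log N\rceil .$$

Feature vectors will be coefficient vectors of polynomials of degree at most $\Delta$. The intended weight vector evaluates a polynomial at a satisfying assignment.

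### 5.1 Encoding the Formula

The PCP theorem of Dinur et al. (2011), stated as Fact A.1, turns $\varphi$ into $N$ constraints. Each involves at most $q$ variables over an alphabet $F$ of size $Q=2^{\Theta(\sqrt{\log N})}$. If $\varphi$ is unsatisfiable, no assignment satisfies more than a $Q^{-\gamma}$ fraction of them. Here $q$ and $\gamma$ are absolute constants.

**Blocks and Labels.** Take the expander of Fact A.2 on the set of constraints, with $\lambda=Q^{-\gamma/2}$. A *block* is a walk of $\Lambda=\lceil 8\log N/(\gamma\log Q)\rceil$ steps. A *label* of block $i$ is an assignment to its variables that satisfies all its constraints. Let $\Sigma_i$ be the set of labels. There are $NQ^{O(\Lambda)}=N^{O(1)}$ blocks, each with at most $Q^{q(\Lambda+1)}=N^{O(1)}$ labels.

Introduce an indeterminate $u_{i,a}$ for each block $i$ and $a\in\Sigma_i$. Introduce an indeterminate $v_{z,b}$ for each variable $z$ and $b\in F$. Let $B$ be the number of indeterminates. Fix an integer constant $c$ such that $4B$ and the number of blocks are at most $N^c$.

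**Relations.** The *relations* are the polynomials

$$
\sum_{a\in\Sigma_i}u_{i,a}-1,\qquad
v_{z,b}-\sum_{a\in\Sigma_i:\,a(z)=b}u_{i,a},\qquad
u_{i,a}\,(v_{z,a(z)}-1),
\tag{1}
$$

where $z$ ranges over the variables of block $i$. Let $\mathcal P_j$ be the space of real polynomials of degree at most $j$ in the indeterminates. We count $1$ as a monomial.

A linear functional $w$ on $\mathcal P_j$ is *admissible* if $w(1)\ne0$ and $w$ vanishes on every product of a monomial and a relation that lies in $\mathcal P_j$. No positivity is assumed.

Given a functional $w$ on $\mathcal P_2$, call an indeterminate $u$ *live* if $w(ug)\neq0$ for some monomial $g$ of degree at most 1. A label or value is live if its indeterminate is. Call a block *short* if it has fewer than $\rho=\lfloor Q^{\gamma/(2q)}\rfloor$ live labels.

**Lemma 1.** *If $\varphi$ is unsatisfiable and $w$ is admissible on $\mathcal P_2$, then at most an $N^{-2}$ fraction of the blocks are short.*

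### 5.2 Amplifying Faster Than the Degree Grows

Consider Ambainis's function

$$f(s_1,s_2,s_3,s_4)=\tfrac12(s_1s_2+s_2s_3+s_3s_4-s_1s_4).$$

It maps $\{\pm1\}^4$ to $\{\pm1\}$, and it remains nonconstant after any two inputs are fixed. Let $f_t$ be its composition along the complete 4-ary tree of height $t$, with one input $s_j$ for each leaf $j$.

A *binary subtree* rooted at a node is obtained by keeping two of its children, two children of each of those, and so on down to the leaves. We identify it with its set of leaves. Unless we specify otherwise, it is rooted at the root, and so has $D$ leaves.

The inputs in any binary subtree can force either output. The next lemma says that a forcing assignment can be selected by polynomials of low degree.

**Lemma 2.** *For each binary subtree $T$ and $\sigma\in\{\pm1\}$, there are polynomials $\Psi^\sigma_{T,\beta}$, indexed by $\beta\in\{\pm1\}^T$, in the variables $(s_j)_{j\notin T}$, such that:*

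1. *$\sum_\beta\Psi^\sigma_{T,\beta}=1$ as a formal identity.*
2. *At every sign vector $s$, we have $\Psi^\sigma_{T,\beta}(s)\in\{0,1\}$. If this value is 1 and $s_T=\beta$, then $f_t(s)=\sigma$.*
3. *Each $\Psi^\sigma_{T,\beta}$ has degree at most $tD$. Its coefficients lie in $2^{-tD}\mathbb Z$, and their absolute values sum to at most $2^{tD}$.*

### 5.3 Two Families of Tests

Let $\mathcal A$ be an $\varepsilon$-biased list of vectors in $\{\pm1\}^B$, with $\varepsilon=2^{-5Dk}$ (Fact A.3). A *seed* $\omega$ assigns to each leaf $j$ a block $i_j$ and an entry $A_j$ of $\mathcal A$. In a uniform seed, all these choices are independent. Write $A_j(a)$ for the coordinate of $A_j$ indexed by $u_{i_j,a}$, and define the linear forms

$$S_j=\sum_{a\in\Sigma_{i_j}}A_j(a)\,u_{i_j,a}.$$

For $a\in\prod_{j\in T}\Sigma_{i_j}$, put $A(a)=(A_j(a_j))_{j\in T}$.

For each sign $\sigma$, the family $G^\sigma_\omega\subseteq\mathcal P_\Delta$ consists of two kinds of polynomials. The first kind are all products of a monomial and a relation that lie in $\mathcal P_\Delta$. The second kind are all polynomials

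$$
2^{tD}\cdot g\cdot\prod_{j\in T}u_{i_j,a_j}\cdot\Psi^\sigma_{T,A(a)}(S),
\tag{2}
$$

where $T$ is a binary subtree, $a\in\prod_{j\in T}\Sigma_{i_j}$, and $g$ is a monomial of degree at most $D$.

**Proposition 1.**

1. *If $\varphi$ is satisfiable, there is a linear functional $w^*$ on $\mathcal P_\Delta$ with $w^*(1)=1$ such that, for every seed $\omega$, $w^*$ is nonnegative on $G^+_\omega\cup G^-_\omega$ and vanishes on at least one of the two families.*
2. *If $\varphi$ is unsatisfiable, then for every linear functional $w$ on $\mathcal P_\Delta$ with $w(1)\ne0$, and either sign $\sigma$,*
$$\Pr_\omega\big[w\text{ vanishes on }G^\sigma_\omega\big]\le\tfrac52N^{-3^t}.$$

### 5.4 The Sample

We have $\dim\mathcal P_\Delta\le(B+1)^\Delta\le N^{c\Delta}=d/2$. Identify $\mathcal P_\Delta\times\mathcal P_\Delta$ with a coordinate subspace of $\mathbb R^d$ through the monomial basis. Let $e=(1,1)$ be the pair of constant polynomials. Set

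$$\Xi=2dN^{3^t},\qquad H=d^2\,\Xi^d,\qquad K=(d+2)!\,H^{d+1}.$$

For each seed $\omega$, choose a maximal linearly independent subset $\mathbf g_1,\dots,\mathbf g_{d'}$ of

$$\{(g,0):g\in G^+_\omega\}\cup\{(0,g):g\in G^-_\omega\}.$$

For each $\xi\in\{1,\dots,\Xi\}$, define a base point and a pair of feature vectors by

$$
p=\sum_{j=1}^{d'}\xi^j\,\mathbf g_j,\qquad x^\pm=Kp\pm e .
\tag{3}
$$

The sample consists of $(x^+,1,0)$ and $(x^-,0,0)$ for all $(\omega,\xi)$.

## 6 Conclusion

Even when a perfect linear classifier and rejector exist, no inverse-polynomial advantage can be obtained efficiently with any polynomial number of halfspaces, unless P = NP. Worst-case guarantees for efficient training therefore need further assumptions on the data, or a different kind of model.

The result has two limitations. Our instances have exponentially small margins. The theorem also concerns systems built from halfspaces, so it does not decide whether LWD-H is learnable in polynomial time with unrestricted hypotheses. It would be interesting to remove either limitation, and to know whether an advantage of $2^{-d^{\Omega(1)}}$ is hard as well.

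## Appendix A. Deferred Proofs

### A.1 Background and Definitions

The reduction uses three published results.

**Fact A.1 (Dinur et al., 2011).** *There are constants $q,\gamma>0$ and a deterministic polynomial-time map from 3CNF formulas $\varphi$ to lists of $N\ge|\varphi|$ constraints, each on at most $q$ variables over an alphabet of size $Q=2^{\Theta(\sqrt{\log N})}$, with the following properties. If $\varphi$ is satisfiable, some assignment satisfies all the constraints. Otherwise, every assignment satisfies at most a $Q^{-\gamma}$ fraction.*

Their theorem gives soundness $2/Q$ for quadratic equations over fields of size up to $2^{(\log N)^\beta}$, for any constant $\beta<1$. We need only $\beta=1/2$.

**Fact A.2 (Expander walks; see Hoory et al., 2006).** *Given $N$ and $\lambda\in[1/N,1/2]$, one can construct in polynomial time a regular multigraph on $N$ vertices, of degree $\lambda^{-O(1)}$, with the following property. A uniformly random walk of $\Lambda$ steps stays inside any given set of density $\delta$ with probability at most $(\delta+\lambda)^\Lambda$.*

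**Fact A.3 (Naor and Naor, 1993).** *One can construct, in time $\mathrm{poly}(B/\varepsilon)$, a list of vectors in $\{\pm1\}^B$ that is $\varepsilon$-biased: the product of any nonempty set of coordinates has mean at most $\varepsilon$ in absolute value.*

A concatenation of independent $\varepsilon$-biased vectors is $\varepsilon$-biased. For a function $Z$ of sign variables, let $\|\hat Z\|_1$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative, and it equals 1 for the indicator of a subcube. The means of $Z$ under the uniform distribution and under an $\varepsilon$-biased distribution differ by at most $\varepsilon\|\hat Z\|_1$.

Under the hypothesis of Theorem 2, the quantities $D$, $k$ and $\log d$ are polylogarithmic in $N$, whereas $\rho=2^{\Theta(\sqrt{\log N})}$. For large $N$ we therefore have

$$
Q^{\gamma/4}\ge2,\qquad 20Dk\le\min(\rho,N),\qquad dk\exp(-\rho/(8k))<1 .
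\tag{4}
$$

### A.2 Section 5.1 (Proof of Lemma 1)

Let $i$ be a short block and $z$ one of its variables. Suppose that $w(v_{z,b}\,g)\ne0$ for a monomial $g$ of degree at most 1. Multiplying the second relation in (1) by $g$ shows that some label $a\in\Sigma_i$ with $a(z)=b$ is live. Hence $z$ has fewer than $\rho$ live values.

Since $w(1)\ne0$, the first relation gives a label $a^i\in\Sigma_i$ with $w(u_{i,a^i})\ne0$. By the third relation,

$$w(v_{z,a^i(z)}\,u_{i,a^i})=w(u_{i,a^i})\ne0 .$$

Thus $a^i(z)$ is a live value of $z$, for every variable $z$ of the block.

Give each variable that occurs in a short block an independent, uniformly random live value. Set the other variables arbitrarily. For a constraint in a short block $i$, this assignment agrees with $a^i$ on its variables with probability at least $\rho^{-q}$, and then satisfies it. By Fact A.1, the set of constraints that occur in short blocks has density at most $\rho^qQ^{-\gamma}\le Q^{-\gamma/2}$.

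Every short block is a walk inside this set. By Fact A.2 and (4), the fraction of short blocks is at most

$$(2Q^{-\gamma/2})^\Lambda\le Q^{-\gamma\Lambda/4}\le N^{-2}.\qquad\blacksquare$$

### A.3 Section 5.2 (Proof of Lemma 2)

We first check the properties of $f$. We have

$$
f=s_1\frac{s_2-s_4}{2}+s_3\frac{s_2+s_4}{2}
=s_2\frac{s_1+s_3}{2}+s_4\frac{s_3-s_1}{2}.
$$

At a sign vector, each expression has one fraction equal to 0 and the other equal to $\pm1$. Thus $f$ is sign-valued, and it is nonconstant when the two free inputs are $\{s_1,s_3\}$ or $\{s_2,s_4\}$. For any other pair of free inputs, their product appears in $f$ with a nonzero coefficient, so $f$ is again nonconstant.

By the *norm* of a polynomial we mean the sum of the absolute values of its coefficients. Starting from $f_0(s)=s$, induction shows that $f_t$ has degree at most $2^t$, coefficients in $2^{-(2^t-1)}\mathbb Z$, and norm at most $2^{2^t-1}$.

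We construct the polynomials $\Psi$ by induction on $t$. For $t=0$, set $\Psi^\sigma_{T,\beta}=\mathbb I_{\beta=\sigma}$.

For $t\ge1$, write $T=T_1\cup T_2$ and $\beta=(\beta_1,\beta_2)$ according to the two children of the root that $T$ keeps. Let $F_1,F_2$ be the copies of $f_{t-1}$ at the other two children. For each $\alpha\in\{\pm1\}^2$, choose values $\sigma_1(\alpha),\sigma_2(\alpha)$ for the kept children that make the root equal to $\sigma$ when $(F_1,F_2)=\alpha$. This is possible by the first paragraph. Define

$$
\Psi^\sigma_{T,\beta}=\sum_{\alpha\in\{\pm1\}^2}
\frac{1+\alpha_1F_1}{2}\cdot\frac{1+\alpha_2F_2}{2}\cdot
\Psi^{\sigma_1(\alpha)}_{T_1,\beta_1}\,\Psi^{\sigma_2(\alpha)}_{T_2,\beta_2}.
$$

This polynomial involves no variable in $T$.

For part 1, sum over $\beta_1,\beta_2$ using the induction hypothesis, and then sum over $\alpha$.

For part 2, only the term $\alpha=(F_1(s),F_2(s))$ can be nonzero at a sign vector $s$. It is a product of two values in $\{0,1\}$. If both are 1 and $s_T=\beta$, then by induction the kept children have values $\sigma_1(\alpha)$ and $\sigma_2(\alpha)$. Hence $f_t(s)=\sigma$.

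For part 3, each factor $(1+\alpha_jF_j)/2$ has degree at most $D/2$, coefficients in $2^{-D/2}\mathbb Z$, and norm at most $2^{D/2-1}$. So $\Psi^\sigma_{T,\beta}$ has degree at most $D+(t-1)D=tD$ and coefficients in $2^{-tD}\mathbb Z$. Its norm is at most $4\cdot2^{D-2}\cdot2^{(t-1)D}=2^{tD}$. $\blacksquare$

### A.4 Section 5.3 (Proof of Proposition 1)

#### A.4.1 The satisfiable case

Fix an assignment that satisfies all the constraints, and let $a^i$ be its restriction to block $i$. Set $u_{i,a}=\mathbb I_{a=a^i}$, and let $v_{z,b}$ be the indicator that $z$ has value $b$. Let $w^*$ be evaluation at this point. Then $w^*(1)=1$, and $w^*$ vanishes on all multiples of the relations.

For any seed, the values $s_j=w^*(S_j)=A_j(a^{i_j})$ are signs. Each polynomial (2) therefore evaluates to $0$ or $2^{tD}$. If its value is nonzero, then $a_j=a^{i_j}$ for all $j\in T$, so $s_T=A(a)$. Also $\Psi^\sigma_{T,A(a)}(s)=1$. Lemma 2 then gives $f_t(s)=\sigma$. Consequently $w^*$ vanishes on the family with sign $-f_t(s)$. This proves part 1.

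#### A.4.2 Witnesses and bundles

Now suppose that $\varphi$ is unsatisfiable, and fix $w$ and $\sigma$ as in part 2. If $w$ is not admissible, it is nonzero on a polynomial that belongs to every $G^\sigma_\omega$, and we are done. Assume that $w$ is admissible.

Let $J$ be a set of at most $D$ leaves whose blocks $(i_j)_{j\in J}$ have been chosen. A *witness* on $J$ is a pair $\pi=(a,g)$, with $a\in\prod_{j\in J}\Sigma_{i_j}$ and $g$ a monomial of degree at most $|J|$, such that

$$w(\mu_\pi)\ne0,\qquad\text{where }\ \mu_\pi=g\prod_{j\in J}u_{i_j,a_j}.$$

There are at most $(B+1)^{2D}\le d$ witnesses on $J$. For witnesses $\pi=(a,g)$ and $\pi'=(a',g')$, let $\mathrm{agr}(\pi,\pi')$ be the number of $j\in J$ with $a_j=a'_j$.

A *bundle* on $J$ is a list $\nu_1,\dots,\nu_k$ of nonnegative weightings of these witnesses such that:

- **(B1)** Each $\nu_l$ has total weight between $1-\frac{|J|}{10D}$ and $1$.
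- **(B2)** Each $\nu_l$ satisfies $\sum_{\pi,\pi'}\nu_l(\pi)\nu_l(\pi')\,2^{\mathrm{agr}(\pi,\pi')}\le\big(1+\frac1{10D}\big)^{|J|}$.
- **(B3)** If $l\ne l'$, $\nu_l(\pi)>0$ and $\nu_{l'}(\pi')>0$, then $\mathrm{agr}(\pi,\pi')=0$.

Since $w(1)\neq0$, the empty set carries a bundle: give its unique witness weight 1 in every $\nu_l$. Bundles do not depend on the sign vectors $A_j$.

**Lemma A.1.** *Suppose that $J$ carries a bundle, $|J|<D$, and $j\notin J$. With probability at least $1-\frac1{2N}$ over the block $i_j$, the set $J\cup\{j\}$ carries a bundle.*

*Proof.* For each witness $\pi$ on $J$, define $w_\pi(P)=w(\mu_\pi P)$ for $P\in\mathcal P_2$. This functional is well defined and admissible, because $\deg\mu_\pi+2\le2D\le\Delta$ and $w(\mu_\pi)\neq0$.

Discard $\pi$ if block $i_j$ is short for $w_\pi$. By Lemma 1, the expected discarded weight, summed over all $k$ weightings, is at most $k/N^2$. By Markov's inequality and (4), the discarded weight exceeds $1/(10D)$ with probability at most $10Dk/N^2\le1/(2N)$. Suppose that it does not.

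Color the labels in $\Sigma_{i_j}$ independently and uniformly with $k$ colors. For each remaining $\pi$, at least $\rho$ of these labels are live for $w_\pi$. By the Chernoff bound, a given color appears on fewer than $\rho/(2k)$ of them with probability at most $\exp(-\rho/(8k))$. By (4) and a union bound, there is a coloring in which every remaining $\pi$ has at least $\rho/(2k)\ge10D$ live labels of every color. Fix such a coloring.

For each $l$ and each remaining $\pi=(a,g)$, choose $10D$ labels $b$ of color $l$ that are live for $w_\pi$. Each comes with a monomial $g_b$ of degree at most 1 such that $w(\mu_\pi\,u_{i_j,b}\,g_b)\ne0$. Hence $((a,b),\,gg_b)$ is a witness on $J\cup\{j\}$. Divide the weight $\nu_l(\pi)$ equally among these $10D$ extensions, adding weights if a witness arises more than once.

Each weighting loses weight at most $1/(10D)$, which gives (B1). Independent random extensions of two witnesses, equal or not, agree at $j$ with probability at most $1/(10D)$. So the sum in (B2) grows by a factor of at most $1+1/(10D)$. Different weightings use different colors at $j$, which preserves (B3). $\blacksquare$

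The next lemma is the source of the exponent $3^t$.

**Lemma A.2.** *With probability at least $1-\frac12N^{-3^t}$ over the blocks, some binary subtree carries a bundle.*

*Proof.* Put $\delta_\tau=\frac12N^{-3^\tau}$, so that $\delta_\tau=4\delta_{\tau-1}^3$. We prove the following claim by induction on $\tau$.

> Take a node of height $\tau$ and a set $J$ of leaves not below it, with $|J|+2^\tau\le D$. Fix blocks at $J$ so that $J$ carries a bundle. Then, except with probability $\delta_\tau$ over the blocks below the node, there is a binary subtree $T$ rooted at the node such that $J\cup T$ carries a bundle.

For $\tau=0$ this is Lemma A.1.

For $\tau\ge1$, start with $J'=J$ and visit the four children in order, revealing the blocks below each child when it is visited. A child *succeeds* if there is a binary subtree $T'$ rooted at it such that $J'\cup T'$ carries a bundle. In that case, replace $J'$ by $J'\cup T'$ for the first such $T'$. If the child fails, leave $J'$ unchanged. Stop after two successes, which together give the required $T$.

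At each visit, $J'$ carries a bundle and $|J'|+2^{\tau-1}\le D$. The blocks below the current child are independent of everything revealed so far. By induction, the child fails with conditional probability at most $\delta_{\tau-1}$.

If the process does not reach two successes, then at least three children are visited and fail. This has probability at most $\binom43\delta_{\tau-1}^3=\delta_\tau$, proving the claim. Apply it at the root with $J=\emptyset$. $\blacksquare$

#### A.4.3 Random signs detect a bundle

**Lemma A.3.** *Fix all the blocks, and suppose that a binary subtree $T$ carries a bundle. Then $w$ vanishes on $G^\sigma_\omega$ with probability at most $2^{1-k}$ over the sign vectors.*

*Proof.* Fix $A_j$ for all $j\notin T$. This fixes every polynomial $\Psi^\sigma_{T,\beta}(S)$. For each witness $\pi$ on $T$, part 1 of Lemma 2 gives

$$\sum_\beta w\big(\mu_\pi\Psi^\sigma_{T,\beta}(S)\big)=w(\mu_\pi)\ne0 .$$

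Choose $\beta(\pi)$ for which the summand is nonzero. This choice does not depend on $(A_j)_{j\in T}$.

For $\pi=(a,g)$, let $E_\pi$ be the event $A(a)=\beta(\pi)$. If $E_\pi$ occurs, then $w$ is nonzero on the polynomial (2) indexed by $(T,a,g)$. Define

$$X_l=2^D\sum_\pi\nu_l(\pi)\,\mathbb I_{E_\pi},\qquad Z=\prod_{l=1}^k(1-X_l)^2 .$$

If $w$ vanishes on $G^\sigma_\omega$, then every $X_l$ is 0 and $Z=1$. Since $Z\ge0$, it suffices to bound $\mathbb EZ$.

Suppose first that the vectors $(A_j)_{j\in T}$ are independent and uniform on $\{\pm1\}^B$. Then

$$\Pr[E_\pi]=2^{-D},\qquad \Pr[E_\pi\cap E_{\pi'}]\le2^{-2D+\mathrm{agr}(\pi,\pi')}.$$

By (B1) and (B2), $\mathbb EX_l\ge0.9$ and $\mathbb EX_l^2\le\exp(0.1)$. Thus $\mathbb E(1-X_l)^2\le1-1.8+\exp(0.1)<1/2$. By (B3), the $X_l$ depend on disjoint sets of bits. They are therefore independent, and $\mathbb EZ\le2^{-k}$.

Each $E_\pi$ is a subcube, so $\|\hat X_l\|_1\le2^D$ and $\|\hat Z\|_1\le(1+2^D)^{2k}\le2^{4Dk}$. Under the actual distribution, which is $2^{-5Dk}$-biased, we obtain

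$$\mathbb EZ\le2^{-k}+2^{-Dk}\le2^{1-k}.\qquad\blacksquare$$

Since $2^{-k}\le N^{-3^t}$, Lemmas A.2 and A.3 bound the probability in part 2 by $\frac12N^{-3^t}+2N^{-3^t}$. This proves Proposition 1. $\blacksquare$

### A.5 Section 5.4 (Proof of Theorem 2)

**Size.** Each $S_j$ has norm at most $B$. By Lemma 2, all polynomials in $G^\pm_\omega$ have integer coefficients of absolute value at most $(4B)^{tD}\le d$. The base points therefore have integer coordinates of absolute value at most $H$.

Since $3^t\log N\le(2^t\log N)^2\le(\log d)^2$, we have $\log\Xi=O(\log^2d)$. The coordinates of $x^\pm$ thus have $O(d^2\log^2d)$ bits, which is at most $d^3$ for large $N$.

The list $\mathcal A$ has size $\mathrm{poly}(B\,2^{5Dk})=N^{O(6^t)}$. There are $4^t$ leaves, so there are $N^{O(24^t)}$ seeds. There are $6^{D-1}$ binary subtrees, so each seed has $d^{O(1)}$ test polynomials. They can be expanded in time $d^{O(1)}$ by the recursion in Section A.3, and Gaussian elimination selects the $\mathbf g_j$. Each seed yields $\Xi$ pairs. The total time is $N^{O(24^t)}$.

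**Completeness.** Let $w^*$ be as in Proposition 1, and set $M=(w^*,0)$ and $R=(0,-w^*)$. For a base point $p$, put $\alpha=M^\top p$ and $\alpha'=-R^\top p$. The coefficients $\xi^j$ in (3) are positive, so $\alpha,\alpha'\ge0$, and at least one of them is zero. Moreover,

$$M^\top x^\pm=K\alpha\pm1,\qquad R^\top x^\pm=-K\alpha'\mp1 .$$

At $x^+$, the system does not defer and the classifier answers 1. At $x^-$, there are two cases. If $\alpha'=0$, the system defers and the human answers 0. If $\alpha=0$, both the classifier and the human answer 0. The error is zero.

**Soundness.** Suppose that $\varphi$ is unsatisfiable. Fix a halfspace with coefficients $(w,\theta)$, and let $U$ be the set of base points of the pairs that it splits. We may assume that $U$ is nonempty. Then $\langle w,e\rangle\ne0$. For $p\in U$, zero lies between the values of the affine form at $x^+$ and $x^-$, so

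$$
\big|\langle w,p\rangle+\theta/K\big|\le|\langle w,e\rangle|/K .
\tag{5}
$$

We claim that $(e,0)\in\mathbb R^{d+1}$ is not in the span of $\{(p,1):p\in U\}$. Otherwise, write $(e,0)=\sum_pc_p\,(p,1)$ using at most $d+1$ linearly independent vectors. All entries are integers of absolute value at most $H$. Cramer's rule, applied to a nonsingular square subsystem, gives $|c_p|\le(d+1)!\,H^{d+1}$. By (5),

$$
|\langle w,e\rangle|=\Big|\sum_pc_p\big(\langle w,p\rangle+\theta/K\big)\Big|
\le\frac{(d+1)\,(d+1)!\,H^{d+1}}{K}\,|\langle w,e\rangle|<|\langle w,e\rangle| ,
$$

a contradiction.

By the claim, there is $(w',\theta')$ with

$$\langle w',e\rangle=1,\qquad \langle w',p\rangle+\theta'=0\quad\text{for all }p\in U.$$

The restriction of $w'$ to $\mathcal P_\Delta\times\mathcal P_\Delta$ is a pair of functionals $(w^+,w^-)$ with $w^+(1)+w^-(1)=1$. Choose $\sigma$ with $w^\sigma(1)\ne0$.

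By Proposition 1, $w^\sigma$ vanishes on $G^\sigma_\omega$ for at most a $\frac52N^{-3^t}$ fraction of the seeds. For any other seed, $\langle w',\mathbf g_j\rangle\ne0$ for some $j$. Then

$$\xi\mapsto\theta'+\sum_{j=1}^{d'}\xi^j\langle w',\mathbf g_j\rangle$$

is a nonzero polynomial of degree at most $d$, so at most $d$ values of $\xi$ give a base point in $U$. The fraction of split pairs is therefore at most

$$\tfrac52N^{-3^t}+d/\Xi=3N^{-3^t}.\qquad\blacksquare$$

### A.6 Section 4 (Hardness Results)

**Proof of Theorem 1.** On a paired sample, a system outputs $(1-r(x))\,m(x)$. If none of its halfspaces splits a pair, it gives the same answer on both examples and errs on exactly one. When $\varphi$ is unsatisfiable, Theorem 2 therefore shows that every $\ell$-halfspace system satisfies

$$
\hat L(m,r)\ge\tfrac12-\tfrac32\,\ell\,N^{-3^t}.
\tag{6}
$$

Given $C$, choose a constant $t$ with $3^t\ge2Cc(t+2)2^t+1$. The reduction then runs in polynomial time, and for large $N$,

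$$
\tfrac32\,d^{2C}N^{-3^t}\le\tfrac32\cdot4^C/N<1 .
\tag{7}
$$

For $\ell\le d^C$, inequalities (6) and (7) give $\hat L(m,r)>\frac12-d^{-C}$. When $\varphi$ is satisfiable, the sample is realizable. $\blacksquare$

**Proof of Corollary 1.** Suppose that a weak learner has exponent $a$. Apply Theorem 1 with $C=4a$, and run the learner on the uniform distribution over the sample, with $b=d^3$. Accept if it returns, within time $d^C$, a $d^C$-halfspace system with training error at most $1/2-d^{-C}$. This condition can be checked in polynomial time. Satisfiable formulas are accepted with probability at least $2/3$, and unsatisfiable formulas are never accepted. Hence NP = RP. $\blacksquare$

**Proof of Corollary 2.** Choose $K_0>0$ with $\kappa(1+K_0)<1+K_0\log3$, and take $t=\lfloor K_0\log\log N\rfloor$. The reduction runs in quasi-polynomial time. We have

$$\log d=O\big((\log N)^{1+K_0}\log\log N\big),\qquad 3^t\log N\ge\tfrac13(\log N)^{1+K_0\log3}.$$

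So $2(\log d)^\kappa+1<3^t\log N$ for large $N$, and (6) gives the claim. $\blacksquare$

**Proof of Corollary 3.** Choose an integer $C\ge\max(2,2/\eta)$, and construct the sample of Theorem 1. Draw $d^C$ of its pairs independently and uniformly. This gives a sample of size $n=2d^C$, with $n^\eta\ge d^2$. It is realizable if $\varphi$ is satisfiable.

Suppose that $\varphi$ is unsatisfiable. By Theorem 2 and (7), a fixed halfspace splits a random pair with probability at most $d^{-C}$. It therefore splits at least $d^2$ of the drawn pairs with probability at most

$$\binom{d^C}{d^2}\,d^{-Cd^2}\le\frac1{(d^2)!}.$$

The original sample has $d^{O(1)}$ points, so by Sauer's lemma halfspaces label it in only $2^{O(d\log d)}$ ways. By a union bound, with probability $1-o(1)$ every halfspace splits fewer than $d^2$ of the drawn pairs. In that event, for every $\ell$, every $\ell$-halfspace system is correct on at most $n/2+\ell d^2\le n/2+\ell n^\eta$ examples.

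Running an algorithm as in the corollary and checking its output would thus place 3SAT in BPP. This implies NP = RP (Ko, 1982). $\blacksquare$
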